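\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Obs}{\mathsf{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Complex-Analytic Approach to Optimal Importance Sampling\\ for Confounded POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study off-policy evaluation (OPE) in Partially Observable Markov Decision Processes (POMDPs) whose behavior policy acts on a finite latent signal, recorded only through a noisy proxy. The hidden state space and its dynamics are unrestricted. Importance Sampling (IS) is possible here by inverting the proxy channel at every step \citep{nair}, but the variance of the weights can be exponential in the horizon $H$ even when the two policies generate the same trajectories. We determine how much of this cost is necessary. If the divergence between the two trajectory laws is at most $D$, for $D$ between a constant and order $H$, then $\exp(\Theta(H^{1/3}D^{2/3}))$ trajectories are necessary and sufficient for constant accuracy. Our estimator uses complex powers of the importance weight. Under rank, distinctness, and positivity conditions, it handles every history-dependent evaluation policy without knowing the behavior policy or the channel. Finally, we show that $\exp(\Omega(H^{1/3}/\log H))$ trajectories are needed even if the likelihood ratio of the whole trajectory is at most a constant, in which case a constant number would suffice had the signal been logged.
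\end{abstract}

\section{Introduction}

In \textit{off-policy evaluation} (OPE), trajectories logged under a \textit{behavior policy} are used to predict the reward of an \textit{evaluation policy}. Importance Sampling (IS) is the standard method when one is unwilling to model the environment \citep{precup}. It needs no Markov property and no bound on the number of states. Its cost depends only on how far apart the policies are: if the Kullback--Leibler divergence between their trajectory laws is $D$, then $e^{O(D+1)}$ trajectories give constant accuracy, whatever the horizon $H$ \citep{chatterjee}. A protocol that seldom departs from clinical practice can therefore be evaluated over a long course of treatment.

This guarantee requires the log to contain whatever the behavior policy acted on. If a physician responds to a bedside impression and the chart holds only a noisy indicator of it, the data are confounded and the importance weight cannot be computed. \citet{tennenholtz} formulated OPE with such confounding in Partially Observable Markov Decision Processes (POMDPs), and showed that weights built from observable action probabilities are biased. \citet{nair} then obtained a consistent IS estimator by recovering the latent behavior policy and inverting the proxy channel at each step. They also reported that its data requirements grow quickly with the horizon. In their three-step experiment, five million trajectories were too few to beat the biased baseline.

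Is this growth a defect of the estimator, or does confounding create a curse of horizon of its own? We show that both are true, and find the optimal order of the exponent.
\begin{itemize}
\item We give an explicit IS estimator that needs $\exp(O(H^{1/3}D^{2/3}))$ trajectories for $1\le D\le H$, in place of $e^{O(H)}$. Its rank condition involves only the signal that the behavior policy reads. The hidden state may be arbitrarily large (Theorem~\ref{thm:upper}).
\item Under additional rank, distinctness, and positivity conditions, the rate is unchanged when the behavior policy and the channel are unknown and the evaluation policy reads the entire history of proxies (Theorem~\ref{thm:unknown}).
\item For every confounded behavior policy and every channel with full support, no estimator does better, up to a constant in the exponent (Theorem~\ref{thm:kl}).
\end{itemize}

We then turn to the stronger coverage condition usual in offline reinforcement learning, an almost sure bound on the likelihood ratio. Even when the ratio of the \textit{entire trajectory} is at most a constant, the sample complexity is $\exp(H^{1/3})$, up to a factor $O(\log H)$ in the exponent (Theorem~\ref{thm:bounded}). It becomes polynomial in $H$ if the ratio is also bounded below (Theorem~\ref{thm:twosided}). Under confounding, small importance weights are thus an obstacle as well as large ones.

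\section{Related Work}

\paragraph{OPE in confounded POMDPs} The direct estimators of \citet{tennenholtz} and \citet{nair} build on the proxy identification of \citet{miao}. They have been extended to function approximation \citep{bennett,shi,miaoqi} and policy optimization \citep{lu}, and \citet{kuang} analyze horizon dependence in the tabular case. These works impose rank, completeness, or bridge conditions on a Markov hidden state. Such conditions can give rates polynomial in $H$, and our lower bounds do not apply under them. We study the model-free problem, in which nothing is assumed about the dynamics. For unconfounded POMDPs, see \citet{hu} and \citet{zhang}, and the recent lower bounds of \citet{jajoo} and \citet{luo}. In that setting a bounded trajectory likelihood ratio makes ordinary IS efficient.

\paragraph{Weighting with mismeasured confounders} Corrected inverse probability weights appear in \citet{mccaffrey} and, for time-varying confounders, in \citet{shu} and \citet{yan}. That literature addresses consistency for a fixed number of periods. To learn the channel we use the eigendecomposition of \citet{kuroki}, as do \citet{nair}.

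\paragraph{Population recovery} Our closest technical antecedent is the problem of estimating a point mass of a distribution on $\{0,1\}^d$ from noisy samples. \citet{polyanskiy} and \citet{de} show that accuracy $\delta$ costs $\exp(\Theta(d^{1/3}\log^{2/3}(1/\delta)))$ samples. The cube-root tradeoff, and the use of analytic continuation in both upper and lower bounds, come from their work. In OPE, the functional is an unbounded likelihood ratio, the divergence takes the role of $\log(1/\delta)$, and a hard instance cannot choose the actions, which the behavior policy draws. These differences call for a different estimator and different constructions. We also use the quenching functions of \citet{carleman}, weight truncation \citep{ionides}, and random truncation levels as in \citet{orlitsky}.

\section{Preliminaries}

\paragraph{POMDPs} All spaces are finite. At step $t=1,\dots,H$, a hidden state $s_t$ determines a latent \textit{signal} $u_t\in\U$ and an observation $z_t$. Any randomness in these is absorbed into $s_t$. A \textit{proxy} $x_t\sim O(\cdot|u_t)$ is emitted with fresh randomness, an action $a_t$ is taken, and $s_{t+1}$ is drawn given $(s_t,a_t)$. A reward $r\in[0,1]$ is drawn given $(s_H,a_H)$. Sums of rewards are handled by treating each prefix separately. The number of hidden states is unrestricted, so the signals can depend on past signals and actions in any way.

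Taking $u_t$ to be the Markov state and $x_t$ its observation gives the model of \citet{tennenholtz}. Taking $x_t$ to be the reward at step $t$ gives the IS setting of \citet{nair}.

\paragraph{Policies} The behavior policy draws $a_t\sim\pi_b(\cdot|u_t)$. With $h_t=(z_1,a_1,\dots,a_{t-1},z_t)$, the evaluation policy draws $a_t\sim\pi_e(\cdot|h_t,x_{1:t})$. We call it \textit{proxy-blind} if it depends on $h_t$ alone, as in the IS setting of \citet{nair}. Let $P^b$ and $P^e$ be the laws of the full trajectory, hidden states included, and put
\[
W=\frac{dP^e}{dP^b}=\prod_{t=1}^H\frac{\pi_e(a_t|h_t,x_{1:t})}{\pi_b(a_t|u_t)}.
\]
Throughout, $D$ is an upper bound on $\KL(P^e\|P^b)=\E^e\log W$. Since $w\log(1/w)\le1$, we have $\E^e(\log W)_+\le D+1$, and so
\begin{equation}\label{eq:markov}
P^e(\log W>L)\le (D+1)/L\qquad\text{for all }L>0.
\end{equation}

\paragraph{Problem} Given $n$ independent copies of $(z_{1:H},x_{1:H},a_{1:H},r)$ from $P^b$, estimate $v=\E^e[r]$. The \textit{error} of an estimator $\hat v$ is $\E|\hat v-v|$.

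\subsection{Unbiased Proxy Weights}

View $O$ as a matrix with rows indexed by proxies and columns by signals. We assume the following throughout.

\begin{assumption}\label{as:rank}
$\rank(O)=|\U|$, and $\pi_b(a|u)>0$ for all $a,u$.
\end{assumption}

The matrix $M=O^++|\U|^{-1}\mathbf 1(\mathbf 1^\top-\mathbf 1^\top O^+)$ satisfies $MO=I$, and its columns sum to one. Define
\[
\kappa=\max_x\sum_u|M(u,x)|,\qquad
\Delta=\max_{a,u,u'}\log\frac{\pi_b(a|u)}{\pi_b(a|u')},\qquad
K=\kappa\Delta e^{\Delta/2}.
\]
Here $\kappa$ measures the noise in the proxy and $\Delta$ the strength of confounding. For a proxy-blind policy let $\omega_t(u)=\pi_e(a_t|h_t)/\pi_b(a_t|u)$, so that $W=\prod_t\omega_t(u_t)$. For $\zeta\in\mathbb C$, with the convention $0^\zeta=0$, define the observable weight
\begin{equation}\label{eq:weight}
\widehat W_\zeta=\prod_{t=1}^H\sum_{u\in\U}M(u,x_t)\,\omega_t(u)^\zeta .
\end{equation}

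The stepwise inversion behind the estimator of \citet{nair} corresponds to $\zeta=1$, and gives $\E^b[r\widehat W_1]=v$. To see its cost, suppose that $O$ is positive and $\Delta>0$, that the signal always equals some value $0$, and that $\pi_e=\pi_b(\cdot|0)$. Then $W=1$. Yet the factors of $\widehat W_1$ are i.i.d., nonconstant, and of mean one, so its variance is exponential in $H$.

\section{Relaxing Unbiasedness}\label{sec:upper}

Inversion is much cheaper near $\zeta=0$. We state this in a form that will also serve in Section~\ref{sec:unknown}.

\begin{lemma}\label{lem:powers}
Let $u_{1:H}$ and the functions $\omega_{1:H}$ be measurable with respect to a $\sigma$-field $\G$, given which the proxies are independent with $x_t\sim O(\cdot|u_t)$. Suppose that each $\omega_t$ is identically zero, or is positive with $\max\omega_t\le e^\Delta\min\omega_t$. Then, with $W=\prod_t\omega_t(u_t)$ and $|\zeta|\le1/2$,
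\[
\E[\widehat W_\zeta\mid\G]=W^\zeta,\qquad
\E[|\widehat W_\zeta|^2\mid\G]\le|W^\zeta|^2e^{K^2H|\zeta|^2}.
\]
\end{lemma}

The function $\zeta\mapsto\E^b[rW^\zeta]$ is analytic, is bounded by one on $0\le\Re\zeta\le1$, and equals $v$ at $\zeta=1$. We estimate it on a small semicircle and continue it analytically. Given $L,V>0$, set
\[
\rho=\min\Big\{\frac12,\Big(\frac{4L}{V}\Big)^{1/3}\Big\},\qquad
g(\zeta)=\frac{\zeta\,e^{4L(1/\zeta-1)}}{1-\zeta^2},\qquad
\Gamma(L,V)=\exp\max\{12L,\,4(VL^2)^{1/3}\}.
\]
For each trajectory, independently draw $\zeta$ uniformly from the semicircle $\{|\zeta|=\rho,\ \Re\zeta>0\}$. Let $\hat v$ be the sample average of
\begin{equation}\label{eq:estimator}
r\cdot\Re\big[g(\zeta)\widehat W_\zeta\big].
\end{equation}
This takes $O(H|\U|)$ operations per trajectory.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:rank}, for every POMDP, every proxy-blind $\pi_e$, every $L>0$, and every positive $V\ge K^2H$,
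\[
\E|\hat v-v|\le P^e(\log W>L)+2e^{-L}+\frac{\Gamma(L,V)}{\sqrt n}.
\]
Moreover, $\E\hat v\le v+e^{-L}$.
\end{theorem}

Error $\epsilon\in(0,1)$ is therefore attained with
\begin{equation}\label{eq:size}
\log n=O\big(L+(K^2HL^2)^{1/3}\big),
\end{equation}
where $L=4(D+1)/\epsilon$ by \eqref{eq:markov}. If $W\le C$ almost surely, one can instead take $L=\log(4C/\epsilon)$. The proof, in Appendix~\ref{app:upper}, shows that the weight in \eqref{eq:estimator} is nearly unbiased for a smoothly truncated version of $W$.

\begin{remark}[Policy optimization]\label{rem:opt}
The truncation makes the estimator pessimistic. Given a finite class $\Pi$ of proxy-blind policies, replace the sample average by a median of $O(\log(|\Pi|/\delta))$ block averages, and let $\hat\pi$ maximize the result. The bias and variance bounds in the proof show that, with probability $1-\delta$, every $\pi\in\Pi$ satisfies
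\[
v(\pi)-v(\hat\pi)\le P^\pi(\log W^\pi>L)+3e^{-L}+O\Big(\Gamma(L,V)\sqrt{\log(|\Pi|/\delta)/n}\Big).
\]
Only the comparator needs to be covered, and no value or bridge function has to be modeled.
\end{remark}

\section{Unknown Behavior Policies and General Evaluation Policies}\label{sec:unknown}

Theorem~\ref{thm:upper} uses $O$ and $\pi_b$, and it keeps the proxies away from the evaluation policy. We remove both restrictions under the following conditions.

\begin{assumption}\label{as:unknown}
The entries of $O$ are positive, the distributions $\pi_b(\cdot|u)$, $u\in\U$, are distinct, and the matrix of joint probabilities $P^b(X_1,Z_1)$ has rank $|\U|$.
\end{assumption}

The observation $z_1$ plays the part of the extra initial observation in \citet{tennenholtz}. The rank condition is needed at this one step only.

\begin{theorem}\label{thm:unknown}
Under Assumptions~\ref{as:rank}--\ref{as:unknown}, there is an estimator, depending only on $|\U|$, $\pi_e$, and the data, such that for every POMDP, every $\pi_e$, and every $n\ge2$,
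\[
\E|\hat v-v|\le C(D+1)\Big(\frac1{\log n}+\frac{\sqrt H}{\log^{3/2}n}\Big).
\]
The constant $C$ depends only on the law of $(z_1,u_1,x_1,a_1)$ under $P^b$.
\end{theorem}

The difficulty is that a proxy read by $\pi_e$ is no longer independent of $\omega_t$. We therefore feed $\pi_e$ \textit{simulated} proxies and keep the logged ones for inversion. A policy close to $\pi_b$ must implicitly predict the signal at all but $O(D)$ steps on average. Simulating from this prediction increases the divergence by only a constant factor. See Appendix~\ref{app:unknown} for the proof.

\section{Lower Bounds}\label{sec:lower}

Our lower bounds apply to all estimators, including those that know $O$ and $\pi_b$. Fix a signal $0\in\U$, and let $\pi_e$ draw its actions i.i.d.\ from $\pi_b(\cdot|0)$. Write $Q_u(x,a)=O(x|u)\pi_b(a|u)$.

\begin{assumption}\label{as:lower}
There is a distribution $\psi$ on $\{u:\pi_b(\cdot|u)\ne\pi_b(\cdot|0)\}$ for which the chi-square divergence $\chi^2:=\chi^2\big(\sum_u\psi(u)Q_u\,\|\,Q_0\big)$ is finite.
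\end{assumption}

This holds whenever $O$ is positive and $\pi_b$ depends on the signal at all.

\subsection{Bounded Divergence}

\begin{theorem}\label{thm:kl}
Under Assumptions~\ref{as:rank} and \ref{as:lower}, there are $c,L_0>0$, depending only on $\pi_b$, $\psi$, and an upper bound on $\chi$, with the following property. Let $0<\epsilon\le1/4$ and $L=D/\epsilon\in[L_0,H]$. There are two POMDPs with $\KL(P^e\|P^b)\le D$ such that, if
\[
\log n\le c\min\big\{(HL^2/\chi^2)^{1/3},\,(HL)^{1/2}\big\},
\]
then every estimator has error greater than $\epsilon$ on one of them.
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $O$, $\pi_b$, and a law of $(z_1,u_1)$ satisfying Assumptions~\ref{as:rank}--\ref{as:unknown}, with $|\U|\ge2$. Let $n^*$ be the least sample size at which error $\epsilon\le1/4$ is attainable over all such POMDPs and evaluation policies with divergence at most $D$. There is a constant $D_0$ such that, for $D_0\le D\le\epsilon H$,
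\[
\log n^*=\Theta\big(H^{1/3}(D/\epsilon)^{2/3}\big).
\]
The upper bound does not require knowledge of $O$ or $\pi_b$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:unknown}. For the lower bound, apply Theorem~\ref{thm:kl} with $D/2$ and $H-1$, and prepend a step that has the prescribed law and no influence on the future. This step adds at most $\Delta$ to the divergence.
\end{proof}

\begin{remark}[Weak proxies]
The dependence on $K$ in \eqref{eq:size} is also tight. Take two actions and signals $0,1,2$, with $\pi_b(1|u)=\frac12,\frac14,\frac34$ respectively. Let the proxy equal the signal with probability $\eta\le1/2$ and be uniform otherwise. Then $K=O(1/\eta)$, and $\chi=O(\eta)$ for $\psi$ uniform on $\{1,2\}$. For $\eta^4\ge L/H$, both bounds have order $(HL^2/\eta^2)^{1/3}$.
\end{remark}

\subsection{Bounded Likelihood Ratios}

A divergence bound permits rare trajectories with huge weights. Excluding them changes little.

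\begin{theorem}\label{thm:bounded}
Under Assumptions~\ref{as:rank} and \ref{as:lower}, there is $c>0$ with the following property. For every sufficiently large $H$, there are two POMDPs with $W\le4e^\Delta$ almost surely such that, if $\log n\le cH^{1/3}/\log H$, then every estimator has error at least $1/12$ on one of them.
\end{theorem}

Theorem~\ref{thm:upper} matches this up to the factor $\log H$. If the signals were logged, ordinary IS would have error at most $2e^{\Delta/2}/\sqrt n$ on the same POMDPs.

\begin{proof}[Proof sketch for Theorems~\ref{thm:kl} and \ref{thm:bounded}]
Both rest on an imitation lemma. A pattern of a few nonzero signals, even one with unlikely actions, leaves almost the same trace in the log as a signed mixture of denser patterns with typical actions. For Theorem~\ref{thm:kl}, we place reward on patterns that are typical under $P^e$ and rare under $P^b$, and cancel their trace by imitation. For Theorem~\ref{thm:bounded}, dense patterns may be used only after $W$ has become small, and the pattern that makes it small leaves a trace of its own. We cancel these traces recursively over $O(\log H)$ time windows. Appendix~\ref{app:lower} gives the full proofs.
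\end{proof}

The small weights in this construction are essential, as our last result shows (see Appendix~\ref{app:twosided}).

\begin{theorem}\label{thm:twosided}
Under Assumption~\ref{as:rank}, let $O$ and $\pi_b$ be known, let $\pi_e$ be proxy-blind, and suppose that $|\log W|\le L$ almost surely under $P^b$, where $L\ge1$. There is an IS estimator with error at most $e^{-L}+(4+K^2H/L)^{4L}/\sqrt n$.
\end{theorem}

\section{Conclusion and Future Work}

With unrestricted hidden dynamics, replacing the behavior policy's input by a noisy proxy raises the logarithm of the sample size from $O(D)$ to order $H^{1/3}D^{2/3}$. Complex importance weights attain this order, and an upper bound on the likelihood ratio does not remove the dependence on the horizon. We have not closed the factor $\log H$ in Theorem~\ref{thm:bounded}, and our constants are not tuned for practice. Continuous signals, and behavior policies that remember past signals, are not covered by our upper bounds.

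\appendix

\section{OPE via Complex Weights}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:powers}}

If some $\omega_t$ vanishes, so do $W$ and $\widehat W_\zeta$. Otherwise,
\begin{equation}\label{eq:factors}
\widehat W_\zeta=W^\zeta\prod_ty_t,\qquad
y_t=\sum_uM(u,x_t)\Big(\frac{\omega_t(u)}{\omega_t(u_t)}\Big)^\zeta .
\end{equation}
Given $\G$, the $y_t$ are independent, and they have mean one because $MO=I$. For real $|\theta|\le\Delta$ we have $|e^{\zeta\theta}-1|\le|\zeta|\Delta e^{\Delta/2}$. The columns of $M$ sum to one, so $|y_t-1|\le K|\zeta|$. Hence $\E[|y_t|^2\mid\G]\le1+K^2|\zeta|^2$, and both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $S$ be the sum of a $\mathrm{Poisson}(4L)$ number of independent standard exponential variables. Define $\phi(0)=0$ and $\phi(w)=w\,\E\min\{1,e^{2S}/w^2\}$ for $w>0$.

\begin{lemma}\label{lem:contour}
For $\zeta$ uniform on the semicircle and every $w\ge0$, we have $|\E[g(\zeta)w^\zeta]-\phi(w)|\le e^{-4L}$.
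\end{lemma}

\begin{proof}
The case $w=0$ is trivial, so let $w>0$. Closing the contour to the right if $w\le1$, and to the left otherwise, gives
\[
\frac1{\pi i}\int_{\Re\zeta=3/4}\frac{w^\zeta}{1-\zeta^2}\,d\zeta=\min\{w,1/w\}.
\]
For $\Re\zeta>0$ we have $\E e^{(1-\zeta)S}=e^{4L(1/\zeta-1)}$. By Fubini's theorem,
\[
\frac1{\pi i}\int_{\Re\zeta=3/4}\frac{g(\zeta)}{\zeta}w^\zeta\,d\zeta
=\E\big[e^S\min\{we^{-S},e^S/w\}\big]=\phi(w).
\]
Move the line to the path formed by the semicircle and the rays $\{iy:|y|\ge\rho\}$. Between the two paths the integrand is analytic and is $O(|\zeta|^{-2})$ at infinity. The semicircle contributes $\E[g(\zeta)w^\zeta]$. On the rays $|w^\zeta|=|e^{4L/\zeta}|=1$, so they contribute at most $\pi^{-1}e^{-4L}\int(1+y^2)^{-1}dy=e^{-4L}$ in modulus.
\end{proof}

Apply Lemma~\ref{lem:powers} with $\G=\sigma(s_{1:H},a_{1:H},r)$. Together with Lemma~\ref{lem:contour}, it gives
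\[
\big|\E\hat v-\E^b[r\phi(W)]\big|\le e^{-4L}.
\]
We have $0\le w-\phi(w)\le w\Pr(S<\log w)$ and $\Pr(S<L)\le e^L\E e^{-S}=e^{-L}$. Since $v=\E^b[rW]$,
\[
-P^e(\log W>L)-e^{-L}-e^{-4L}\le\E\hat v-v\le e^{-4L}.
\]
On the semicircle $0<2\Re\zeta\le1$, so $\E^b|W^\zeta|^2\le1$ by Jensen's inequality. Also $|g(\zeta)|\le e^{4L/\rho}$. The $L^2$ norm of \eqref{eq:estimator} is thus at most $\exp(4L/\rho+V\rho^2/2)$. If $V\le32L$, then $\rho=1/2$ and the exponent is at most $12L$. Otherwise it equals $\frac32(16VL^2)^{1/3}\le4(VL^2)^{1/3}$. So $\hat v$ has standard deviation at most $\Gamma(L,V)/\sqrt n$. \qed

\subsection{Proof of Theorem~\ref{thm:twosided}}\label{app:twosided}

Let $d=\lceil4L\rceil\le5L$, and draw $\zeta$ uniformly from the full circle of radius $\rho=(4+K^2H/L)^{-1/2}$. Use the weight $\Re[\widehat W_\zeta\sum_{j=0}^d\zeta^{-j}]$. By Lemma~\ref{lem:powers}, its mean given $\G$ is $\sum_{j\le d}(\log W)^j/j!$. This differs from $W$ by at most $\sum_{j>d}L^j/j!\le e^{eL-d}\le e^{-L}$. Its $L^2$ norm is at most
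\[
2\rho^{-d}e^{L\rho+K^2H\rho^2/2}\le2e^L\rho^{-5L}\le\rho^{-8L}.\qed
\]

\section{OPE with Unknown Parameters}\label{app:unknown}

We prove Theorem~\ref{thm:unknown}. Constants depend only on the law of $(z_1,u_1,x_1,a_1)$. The final estimate is clipped to $[0,1]$, and is set to $1/2$ if any step below is undefined. The claimed bound is then trivial unless $\log n\ge C_0H^{1/3}$, for a constant $C_0$ as large as we like. So we may assume that $n$ is large and $H\le\log^3n$.

\subsection{Estimating $O$ and $\pi_b$}

The variables $z_1,x_1,a_1$ are independent given $u_1$. With $R=P^b(U_1,Z_1)$,
\[
P_a:=P^b(X_1,a,Z_1)=O\diag(\pi_b(a|\cdot))R,\qquad P:=\sum_aP_a=OR.
\]
Using half of the data, choose stochastic parameters $(\hat O,\hat\pi_b,\hat R)$ whose array $(P_a)_a$ is closest to the empirical one. The fitted array is within twice the sampling error of the true array.

Fix matrices $F,G$ such that $FPG$ is invertible of size $|\U|$. As in \citet{kuroki},
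\[
FP_aG(FPG)^{-1}=(FO)\diag(\pi_b(a|\cdot))(FO)^{-1},\qquad PG(FPG)^{-1}=O(FO)^{-1}.
\]
By distinctness, some fixed linear combination over $a$ of the first matrices has simple spectrum. Its eigenvectors are multiples of the columns of $FO$. The first identity then gives $\pi_b$. The second gives the columns of $O$, after scaling each to sum to one.

These operations are smooth near the true array. They return, up to relabeling, the channel and policy of any parameter triple whose array lies nearby. By Chebyshev's inequality, with probability $1-O(n^{-1/3})$, the entries of $(\hat O,\hat\pi_b)$ are therefore within $\delta=n^{-1/3}$ of those of $(O,\pi_b)$ after relabeling $\U$. We condition on a first half of the data for which this holds.

\subsection{Simulated Proxies}

Fix a proxy value $x^0$. For each remaining trajectory, generate $x'_1,\dots,x'_H$ in order as follows. Let $\hat u_t$ minimize over $u$ the total variation distance between $\hat\pi_b(\cdot|u)$ and $\pi_e(\cdot|h_t,x'_{1:t-1},x^0)$. Then draw $x'_t\sim\hat O(\cdot|\hat u_t)$. Define
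\[
\omega_t(u)=\frac{O(x'_t|u)\,\pi_e(a_t|h_t,x'_{1:t})}{\hat O(x'_t|\hat u_t)\,\pi_b(a_t|u)},\qquad W'=\prod_t\omega_t(u_t).
\]
Reweighting the law of $(s_{1:H},x'_{1:H},a_{1:H},r)$ by $W'$ gives exactly $P^e$, with $x'$ in the place of $x$. By the chain rule,
\[
\E^e\log W'\le D+\sum_t\E^e\,\KL\big(O(\cdot|u_t)\,\|\,\hat O(\cdot|\hat u_t)\big)
\le D+CH\delta+C\sum_tP^e(\hat u_t\ne u_t).
\]
Let $\tau>0$ be the least total variation distance between two of the distributions $\pi_b(\cdot|u)$. If $\hat u_t\ne u_t$, the triangle inequality shows that $\pi_e(\cdot|h_t,x'_{1:t-1},x^0)$ is at distance at least $\tau/4$ from $\pi_b(\cdot|u_t)$. Under $P^e$, the next proxy equals $x^0$ with conditional probability at least $\min O$. Pinsker's inequality and the chain rule give
\[
D\ge(\min O)\,\frac{\tau^2}{8}\sum_tP^e(\hat u_t\ne u_t).
\]
Hence $\E^e\log W'\le C(D+1)$.

\subsection{Combining the Estimates}

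Let $\G=\sigma(s_{1:H},x'_{1:H},a_{1:H},r)$. The logged proxies were not used in the simulation. So Lemma~\ref{lem:powers} applies, with $\Delta$ replaced by
\[
\Delta'=\max_{x,a,u,u'}\log\frac{O(x|u)\pi_b(a|u')}{O(x|u')\pi_b(a|u)}
\]
and $K$ replaced by $K'=\kappa\Delta'e^{\Delta'/2}$. Let $\hat K'$ be the plug-in estimate of $K'$, and set $V=(\hat K'+1)^2H$. Then $K'^2H\le V\le CH$. Choose $L$ so that $\Gamma(L,V)=n^{1/4}$, that is,
\[
1/L=\max\big\{48/\log n,\ 64\sqrt V/\log^{3/2}n\big\}.
\]
The proof of Theorem~\ref{thm:upper} and the bound \eqref{eq:markov} apply verbatim to $W'$. The estimator \eqref{eq:estimator} built from $M$ and $\omega_t$ thus has error at most $C(D+1)/L+Cn^{-1/4}$.

The actual estimator substitutes $(\hat O,\hat\pi_b)$ for $(O,\pi_b)$ in $M$ and $\omega_t$. This changes $M$ by $O(\delta)$ and multiplies each $\omega_t(u)$ by $1+O(\delta)$. Keeping the true factor $W'^\zeta$ in \eqref{eq:factors}, each $y_t$ therefore changes by at most $C\delta$. Expand the product and use conditional independence. The quantity \eqref{eq:estimator} changes in $L^2$ by at most
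\[
\big((1+C\delta)^H-1\big)\,\Gamma(L,V)=O(n^{-1/12}\log^3n).
\]
This term, the term $n^{-1/4}$, and the failure probability of the first stage are all $O(1/\log n)$. \qed

\section{Lower Bounds via Imitation}\label{app:lower}

In the POMDPs below, $z_t$ is constant. The hidden state stores all of the environment's random choices and all past actions. Write $w(u,a)=\pi_b(a|0)/\pi_b(a|u)\le e^\Delta$, so that $W=\prod_tw(u_t,a_t)$. For $u\sim\psi$ and $a\sim\pi_b(\cdot|u)$, we have $\E w=1$ and
\[
\alpha:=1-\E\sqrt w>0 .
\]
For a complex measure $\mu$ on signal--action sequences, let $\Obs\mu$ be its image on proxy--action sequences under the channel. We write $|\cdot|_1$ for the $\ell^1$ norm, and $\mu(W)$ for the integral of $W$ against $\mu$.

\subsection{Two-Point Reduction}

\begin{lemma}\label{lem:twopoint}
Fix the hidden dynamics and a function $\varphi\in[-1,1]$ of $(s_H,a_H)$. Let $\mu$ be the marginal of the signed measure $\varphi P^b$ on signals and actions. Consider the two POMDPs with $r\sim\mathrm{Bernoulli}((1\pm\varphi)/2)$. Every estimator has error at least $\frac12|\mu(W)|\,(1-n|\Obs\mu|_1)$ on one of them.
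\end{lemma}

\begin{proof}
The two values differ by $\E^e\varphi=\mu(W)$. The two laws of one logged trajectory are at total variation distance $|\Obs\mu|_1$. The laws of the sample therefore have common mass at least $1-n|\Obs\mu|_1$. On this common part, the two absolute errors sum to at least $|\mu(W)|$.
\end{proof}

\subsection{The Imitation Lemma}

Divide time into \textit{cells} of equal length. The content of a cell is its signal--action sequence. Let $p_0$ be the law of an \textit{idle} cell, in which all signals are $0$. Let $p_1$ be a law for \textit{active} cells, with support disjoint from that of $p_0$. Put $\chi_*^2=\chi^2(\Obs p_1\|\Obs p_0)$.

We consider complex measures $\mu$ on sequences of idle and active cells. For a set $S$ of cells, let $|\mu|_S$ be the maximum of $|\mu|/(p_1^{\otimes S}\otimes p_0^{\otimes S^c})$ over configurations whose active set is $S$. Define
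\[
\|\mu\|=\sum_S|\mu|_S,\qquad \|\mu\|'=\sum_S|S|\,|\mu|_S .
\]
The norm $\|\cdot\|$ is multiplicative under tensor products, and $|\Obs\mu|_1\le|\mu|_1\le\|\mu\|$. For a measure $\gamma$ on active contents, let $\bar\gamma=\gamma-\gamma(1)p_0$, which has total mass zero.

\begin{lemma}\label{lem:imitate}
Let $b\ge1$. There is $c>0$, depending only on $b$ and an upper bound on $\chi_*$, with the following property. Let $1\le m\le c\ell$, let $\gamma$ be a complex measure with $|\gamma|\le p_1$, and let
\[
\nu=\Big(p_0+\frac{bm}{\ell}\bar\gamma\Big)^{\otimes\ell},\qquad
\Xi=\min\big\{(\ell m^2/\chi_*^2)^{1/3},(\ell m)^{1/2}\big\}.
\]
Then there is a measure $\tilde\nu$, depending continuously on $\gamma$, such that
\[
\|\tilde\nu\|\le2e^{2m},\qquad \|\tilde\nu\|'\le8b^2me^{2m},\qquad |\Obs(\nu-\tilde\nu)|_1\le e^{-c\Xi}.
\]
\end{lemma}

What matters is that the bound on $\|\tilde\nu\|$ does not grow with $b$.

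\begin{proof}
Put $\lambda=b^2m$ and $Y=c_1\Xi/m$. Then $mY^2/\ell\le c_1^2$, $mY^3\chi_*^2/\ell\le c_1^3$, and $mY/\ell\le c_1$. For $c_1$ small enough, it follows that
\begin{equation}\label{eq:Y}
2\lambda Y^2\le\frac\ell2,\qquad
\frac{4\lambda^2}{\ell}\big(Y^4\chi_*^2+Y^2(1+\chi_*^2)\big)\le\frac{mY}{8}.
\end{equation}
Choose $c\le c_1/8$ so small that $m\le c\ell$ implies $Y\ge2$. For $\xi\in\mathbb C$, define
\[
\gamma_\xi=\xi\Re\gamma+i\Im\gamma,\qquad
f_\xi=p_0+\frac{\lambda(1-\xi^2)}{\ell}\,\bar p_1+\frac{bm}{\ell}\,\bar\gamma_\xi .
\]
Then $f_\xi^{\otimes\ell}$ is a polynomial in $\xi$, and it equals $\nu$ at $\xi=1$.

\textit{The imaginary axis.} Let $\xi=iy$ with $|y|\le Y$, and put $\theta=\lambda(1+y^2)/\ell\le1/2$. The measure $\gamma_{iy}$ is purely imaginary, with $|\gamma_{iy}|\le\sqrt{1+y^2}\,p_1$. So the density of $f_{iy}$ has real part $\theta$ on active contents, relative to $p_1$, and real part $1-\theta$ on idle contents, relative to $p_0$. In both cases its imaginary part has square at most $m\theta/\ell$. By $\sqrt{A^2+B^2}\le A+B^2/(2A)$, the two moduli are at most $\theta+m/(2\ell)$ and $1-\theta+m/(2\ell)$. Therefore
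\begin{equation}\label{eq:axis}
\|f_{iy}^{\otimes\ell}\|\le e^m,\qquad \|f_{iy}^{\otimes\ell}\|'\le2\lambda(1+y^2)e^m .
\end{equation}

\textit{The arc.} Let $|\xi|=Y$. Then $|1-\xi^2|\le2Y^2$ and $|\gamma_\xi|\le2Yp_1$. Under $\Obs p_0$, the function $\Obs f_\xi/\Obs p_0-1$ has mean zero, and its $L^2$ norm is at most
\[
\frac{2\lambda}{\ell}\Big(Y^2\chi_*+Y\sqrt{1+\chi_*^2}\Big).
\]
Cauchy--Schwarz and \eqref{eq:Y} give
\begin{equation}\label{eq:arc}
|\Obs f_\xi^{\otimes\ell}|_1\le\|\Obs f_\xi/\Obs p_0\|_{L^2(\Obs p_0)}^{\ell}\le e^{mY/8}.
\end{equation}

\textit{Cauchy's formula.} On the half-disc $\{|\xi|<Y,\ \Re\xi>0\}$, let
\[
k(\xi)=\Big(\frac2{1+\xi}\Big)^3\exp\Big(-mY\big[\arctan(\xi/Y)-\arctan(1/Y)\big]\Big).
\]
The real part of $\arctan(\xi/Y)$ lies in $[0,\pi/4]$. It equals $0$ on the diameter and $\pi/4$ on the arc. So $k$ is bounded and analytic, and extends continuously to the boundary apart from the two corners. Since $k(1)=1$,
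\[
\nu=\frac1{2\pi i}\oint\frac{k(\xi)}{\xi-1}\,f_\xi^{\otimes\ell}\,d\xi .
\]
Let $\tilde\nu$ be the contribution of the diameter. There $|k(\xi)/(\xi-1)|\le8e^m(1+y^2)^{-2}$, because $Y\arctan(1/Y)\le1$. Integrating \eqref{eq:axis} gives the first two claims. On the arc, $|1+\xi|\ge Y$ and $|\xi-1|\ge1$. By \eqref{eq:arc} and $Y\ge2$,
\[
|\Obs(\nu-\tilde\nu)|_1\le\frac4{Y^2}\exp\Big(m-\frac{\pi mY}{4}+\frac{mY}{8}\Big)\le e^{-mY/8}\le e^{-c\Xi}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kl}}

Take cells of one step, with $p_1(u,a)=\psi(u)\pi_b(a|u)$. Thus $\ell=H$ and $\chi_*=\chi$. Since $W$ has mean one under each $p_1^{\otimes S}\otimes p_0^{\otimes S^c}$, we have $|\mu(W)|\le\|\mu\|$ for every $\mu$.

\textit{A measure with large value.} Let $d=c_2L$, where $c_2\le1/4$ is a small constant. Taking $L_0$ large makes $d$ as large as we need. Define
\[
P_0=\Big(\big(1-\tfrac dH\big)p_0+\tfrac dHp_1\Big)^{\otimes H},\qquad \mu_0=\frac{W}{1+W}\,P_0 .
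\]
Then $\|\mu_0\|\le1$ and $\|\mu_0\|'\le d$. Also,
\[
\mu_0(W)=1-P_0\Big(\frac W{1+W}\Big)\ge1-P_0(\sqrt W)\ge1-e^{-\alpha d}.
\]

\textit{Its imitation.} The identity $\int e^{iy\theta}/\cosh(\pi y)\,dy=1/\cosh(\theta/2)$ gives
\begin{equation}\label{eq:mellin}
\mu_0=\frac12\int_{\mathbb R}\frac{W^{1/2+iy}P_0}{\cosh\pi y}\,dy .
\end{equation}
For $\zeta=1/2+iy$, let $\sigma=1-d/H+(d/H)\,p_1(w^\zeta)$. Then $1/2\le|\sigma|\le1-\alpha d/H$. Set $m=\alpha d/4$, $b=8e^{\Delta/2}/\alpha$, and $\gamma=d\,w^\zeta p_1/(bm\sigma)$. We have $|\gamma|\le p_1$ and
\[
W^\zeta P_0=\sigma^H\Big(p_0+\frac{bm}H\bar\gamma\Big)^{\otimes H}.
\]
Lemma~\ref{lem:imitate} applies if $c_2$ is small and $L_0$ is large. In \eqref{eq:mellin}, replace each of these tensor powers by its imitation, and call the real part of the result $\tilde\mu$. Since $|\sigma|^H\le e^{-\alpha d}$,
\[
\|\tilde\mu\|\le e^{-\alpha d/2},\qquad \|\tilde\mu\|'\le4b^2m,\qquad |\Obs(\mu_0-\tilde\mu)|_1\le e^{-c\Xi}.
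\]
Let $\mu=\mu_0-\tilde\mu$. For large $d$, we have $0.95\le\mu(W)\le\|\mu\|\le1.05$ and $\|\mu\|'\le(1+b^2)d$.

\textit{The POMDPs.} With probability $1-4\epsilon$, the environment emits only the signal $0$ and sets $\varphi=0$. Otherwise it draws a set $S$ of steps with probability $|\mu|_S/\|\mu\|$. It emits independent signals from $\psi$ on $S$ and the signal $0$ elsewhere, and sets
\[
\varphi=\frac{\mu}{|\mu|_S\;p_1^{\otimes S}\otimes p_0^{\otimes S^c}}\in[-1,1],
\]
evaluated at the realized signals and actions. The marginal of $\varphi P^b$ is $4\epsilon\mu/\|\mu\|$.

Each step in $S$ contributes at most $\Delta$ to the divergence, and the other steps contribute nothing. So the divergence is at most $4\epsilon\Delta\|\mu\|'/\|\mu\|$, which is at most $D=\epsilon L$ for small $c_2$.

The quantity $\Xi$ is within a constant factor of the minimum in the theorem, and is large when $L_0$ is. If $\log n\le c\Xi/2$, Lemma~\ref{lem:twopoint} gives error at least $2\epsilon\cdot0.9\cdot0.9>\epsilon$. \qed

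\subsection{Proof of Theorem~\ref{thm:bounded}}

\textit{Cells.} Let $N=\lceil(2/\alpha)\log(2H)\rceil$. A cell consists of $N$ consecutive groups of $N$ steps. Let $p_*$ be the following law of its content. In each group, one uniformly chosen step receives a signal from $\psi$, and the other steps receive $0$. Actions follow $\pi_b$.

Under $p_*$, the running product of $w$ over the $N$ chosen steps is a martingale with mean one. Call a cell \textit{good} if this product never exceeds $e^{\alpha N}$ and ends at most $e^{-\alpha N}$. By the maximal inequality, and Markov's inequality for the square root of the final product,
\[
p_*(\text{not good})\le e^{-\alpha N}+e^{\alpha N/2}(1-\alpha)^N\le1/H .
\]
Call a good cell \textit{safe} if its running product never exceeds $4$. Let $p_1=p_*(\cdot\mid\text{good})$ and $q=p_*(\cdot\mid\text{safe})$. The maximal inequality gives $p_*(\text{safe})\ge3/4-1/H\ge1/2$, so $q\le2p_1$.

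Relative to idle steps, the observed density of one group has second moment $1+\chi^2/N$. Since $p_1\le2p_*$, we obtain $1+\chi_*^2\le4e^{\chi^2}$. The constants in Lemma~\ref{lem:imitate} are thus independent of $H$.

Call a configuration of idle and good cells \textit{admissible} if it is entirely idle or its first active cell is safe. Along an admissible configuration, the running likelihood ratio never exceeds $4$. Indeed, it is at most $e^{-\alpha N}$ after each active cell, and within the next one it grows by a factor of at most $e^{\alpha N}$. In particular, $W\le e^{-\alpha N}$ unless the configuration is entirely idle.

\textit{Windows.} Let $J=\lceil\frac13\log_2H\rceil$. Form $J+1$ consecutive windows, labeled $J,J-1,\dots,0$ in time order. Each has
\[
\ell=\Big\lfloor\frac{H}{(J+1)N^2}\Big\rfloor=\Theta(H/\log^3H)
\]
cells. Leftover steps have signal $0$. Write $I=p_0^{\otimes\ell}$ for the idle window.

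In window $j$, put $m=2^j$ and define
\[
A_j=\binom{\ell}{m}^{-1}\sum_{|T|=m}(p_0-q)^{\otimes T}\otimes p_0^{\otimes T^c},\qquad B_j=I-A_j .
\]
The measure $B_j$ is supported on windows with at least one active cell, all of them safe. Since $\|p_0-q\|\le3$, we have $\|B_j\|\le3^m$.

The coefficient of $\beta^m$ in $\nu_\beta=(p_0+\beta\bar q/\ell)^{\otimes\ell}$ is $(-1)^m\binom\ell m\ell^{-m}A_j$, and $\binom\ell m\ell^{-m}\ge m^{-m}$. So $A_j$ is an average of the measures $\nu_\beta$ over the circle $|\beta|=300m$, with coefficients of modulus at most $300^{-m}$. Each $\nu_\beta$ has the form in Lemma~\ref{lem:imitate}, with $b=600$ and $\gamma=\beta q/(bm)$. Also $m\le2H^{1/3}\le c\ell$ for large $H$. Replacing each $\nu_\beta$ by its imitation and taking real parts gives $\tilde A_j$ with
\begin{equation}\label{eq:windows}
\|\tilde A_j\|\le2(e^2/300)^m\le20^{-m},\qquad
|\Obs(A_j-\tilde A_j)|_1\le\delta:=e^{-c'\ell^{1/3}}.
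\end{equation}
In particular, for large $H$, we have $|\Obs A_j|_1\le20^{-2^j}+\delta\le1$ and $|\Obs B_j|_1\le2$.

\textit{Cancellation.} Define
\begin{equation}\label{eq:mu}
\mu=I^{\otimes(J+1)}-\sum_{j=0}^JI^{\otimes(J-j)}\otimes B_j\otimes\tilde A_{j-1}\otimes\cdots\otimes\tilde A_0 .
\end{equation}
In term $j$ of the sum, the first active cell comes from $B_j$ and is safe. So $\mu$ is supported on admissible configurations. By \eqref{eq:windows},
\[
1\le\|\mu\|\le1+\sum_{j\ge0}3^{2^j}20^{-(2^j-1)}\le5,\qquad \mu(W)\ge1-4e^{-\alpha N}.
\]
If every $\tilde A_i$ in \eqref{eq:mu} were replaced by $A_i$, the expression would telescope to $A_J\otimes\cdots\otimes A_0$. Making these replacements one factor at a time gives
\[
|\Obs\mu|_1\le20^{-2^J}+\delta+2(J+1)^2\delta\le\exp(-c''H^{1/3}/\log H).
\]

\textit{The POMDPs.} The environment draws a set $S$ of cells with probability $|\mu|_S/\|\mu\|$. In the cells of $S$ it schedules signals as in the definition of $p_*$, and elsewhere it schedules $0$. It follows this schedule until the running likelihood ratio first exceeds $4$, and emits only $0$ from then on. This rule depends only on past signals and actions. It ensures that $W\le4e^\Delta$ on every trajectory.

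The rule is never triggered on an admissible configuration. Given $S$, such a configuration therefore has probability $p_*^{\otimes S}\otimes p_0^{\otimes S^c}$. Let $\theta=(1-1/H)^{H/N^2}$, which tends to one and satisfies $\theta p_1^{\otimes S}\le p_*^{\otimes S}$. On admissible configurations set
\[
\varphi=\frac{\theta\mu}{|\mu|_S\;p_*^{\otimes S}\otimes p_0^{\otimes S^c}}\in[-1,1],
\]
and set $\varphi=0$ elsewhere. The marginal of $\varphi P^b$ is $\theta\mu/\|\mu\|$. If $\log n\le\frac12c''H^{1/3}/\log H$, Lemma~\ref{lem:twopoint} gives error at least $(1-o(1))/10$, which exceeds $1/12$ for large $H$. \qed

\end{document}
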